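\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pomdp}{\textsc{Pomdp}}
\newcommand{\dpomdp}{\textsc{Det-Pomdp}}

\title{A Short Proof of the Complexity Bounds for Deterministic\\
Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Deterministic Partially Observed Markov Decision Process (\dpomdp), the
cost of Dynamic Programming is governed by the number of reachable beliefs.
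Vessaire, Chancelier, De~Lara, Carpentier and Rodr\'iguez-Mart\'inez bounded
this number for all \dpomdp s, and obtained the bound $1+(2^s-s)n$ for
Separated \dpomdp s with $n$ states and an initial belief supported on $s$ of
them. We give a short, self-contained proof of both results, under the same
assumptions and with the same constants. It keeps track of the initial states
that are compatible with the observations, and it needs only one lemma, a form
of Bayes' rule. We also show that the bound for Separated \dpomdp s is attained
for all $1\le s\le n$.
\end{abstract}

\section{Introduction}

In a Partially Observed Markov Decision Process (\pomdp), controls are chosen
without access to the state. Dynamic Programming still applies once the state
is replaced by its conditional distribution, called the belief, and value
functions are needed only at the beliefs that can be reached from the initial
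one. In general, the number of such beliefs grows without limit with the
horizon.

This does not happen when dynamics and observations are deterministic
(\dpomdp). \citet{littman} encoded each reachable belief by a table, which
gives for every initial state either the corresponding current state or a mark
of exclusion. With $n$ states, this leaves at most $(1+n)^n$ beliefs; see the
account in \citep[\S3.2--3.3]{bonet}. \citet[\S5]{bonet} noted that there are
$O(n^s)$ beliefs when the initial one is supported on $s$ states.
\citet{vessaire} proved two explicit results: a bound for all \dpomdp s (their
Theorem~4), and a bound that is linear in $n$ for a subclass they introduced,
Separated \dpomdp s (their Theorem~13).\footnote{Statement numbers are those of
the January 2023 arXiv version. Comments on the proofs refer to the revised text
dated March 30, 2023.} Their proofs, the only ones we know of, go through eleven
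lemmata on pushforward measures, renormalization and families of mappings. Here,
both theorems are derived from a single identity.

Sect.~\ref{sect:formulation} recalls the model. Sect.~\ref{sect:general} treats
general \dpomdp s. Sect.~\ref{sect:separated} treats Separated \dpomdp s,
including tightness. Sect.~\ref{sect:conclusion} compares the old and new proofs
step by step. No result from the literature is used in the proofs.

Our contribution is to remove three parts of the earlier argument. First, the
horizon-dependent bound was obtained by showing that the total size of the
supports cannot grow in one step, as in \citep[Lemma~6.2]{littman} and
\citep[\S3.3]{bonet}, and by propagating this inequality through compositions.
We count histories instead, and the supports of the successive beliefs never
appear. Second, we work up to a positive factor, as is customary in filtering,
so that no calculus of renormalized forward and backward mappings is needed.
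Third, we restrict to the support of the initial belief from the outset, which
eliminates a reduction step in the separated case (Remark~\ref{rem:reduction}).

The ingredients that remain are not new. Lemma~\ref{lem:bayes} is Littman's
representation by tables, equivalent to the pushforward representation of
\citet{vessaire}. In the separated case, the ideas of evaluating at one point and
of counting Dirac masses apart are those of \citet{vessaire}. The fact that an
initial state and the controls determine the observations is standard; see
\citep[\S4.1--4.2]{schutz} for an algorithmic use.

\section{Formulation of \dpomdp s and reachable beliefs}
\label{sect:formulation}

We first give the data of the model, and then define the set to be counted.

\paragraph{Ingredients.}
We are given a horizon $T\ge1$ and nonempty finite sets $\XX$ of states, $\UU$ of
controls and $\OO$ of observations. For $0\le t<T$, we are given mappings
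$\varphi_t:\XX\times\UU\to\XX$ and $\beta_{t+1}:\XX\times\UU\to\OO$, which
generate states and observations by
\begin{equation}
\label{eq:system}
x_{t+1}=\varphi_t(x_t,u_t),\qquad o_{t+1}=\beta_{t+1}(x_{t+1},u_t).
\end{equation}
The initial belief $b_0$ is any element of the set $\Delta(\XX)$ of probability
distributions on $\XX$. We write
\[
S=\{x\in\XX \mid b_0(x)>0\},\qquad s=|S|,\qquad n=|\XX|.
\]
A \dpomdp\ also has costs, admissibility constraints and an initial observation
mapping. We omit them, as they do not enter the definition of reachable beliefs
in \citep{vessaire}, which we now recall.

\paragraph{Reachable beliefs.}
Let $\BB=\Delta(\XX)\cup\{\delta_\partial\}$. The \emph{cemetery belief}
$\delta_\partial$ is the Dirac mass at an extra point $\partial\notin\XX$; it
vanishes on $\XX$ and records an impossible observation. For $b\in\BB$,
$u\in\UU$ and $o\in\OO$, the updated belief $\theta_t(b,u,o)\in\BB$ is given by
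\begin{equation}
\label{eq:update}
\theta_t(b,u,o)(y)=c\;\ind_{\{\beta_{t+1}(y,u)=o\}}
\sum_{z\in\XX:\ \varphi_t(z,u)=y}b(z),\qquad\forall y\in\XX,
\end{equation}
where the constant $c>0$ makes the total mass equal to one. If the expression
multiplying $c$ is zero for all $y$, then $\theta_t(b,u,o)=\delta_\partial$ by
definition, and \eqref{eq:update} still holds, with $c=1$. The \emph{set of
reachable beliefs} is
\[
\Reach=\Reach_1\cup\dots\cup\Reach_T,\qquad\text{where}\quad
\Reach_0=\{b_0\}\quad\text{and}\quad\Reach_{t+1}=\theta_t(\Reach_t,\UU,\OO).
\]

\section{Complexity analysis for \dpomdp s}
\label{sect:general}

The general bound is stated in \S\ref{subsect:statement}. It is proved in
\S\ref{subsect:bayes}, once beliefs have been expressed in terms of initial
states.

\subsection{Bound on the number of reachable beliefs}
\label{subsect:statement}

The following is Theorem~4 of \citet{vessaire}; the exponent $T+1$ is the number
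of stages.

\begin{theorem}
\label{th:general}
For every \dpomdp\ with $|\UU|>1$ and every initial belief,
\[
|\Reach|\le\min\bigl((1+n)^s,\ 1+s\,|\UU|^{T+1}\bigr).
\]
\end{theorem}

\subsection{Beliefs in terms of compatible initial states}
\label{subsect:bayes}

A \emph{history} of length $t\le T$ is a sequence
$h=(u_0,o_1,\dots,u_{t-1},o_t)\in(\UU\times\OO)^t$. Let $b_h$ be the belief
obtained from $b_0$ by the updates~\eqref{eq:update} along $h$. Thus $\Reach$ is
the set of the beliefs $b_h$ with $h$ nonempty.

Run the system~\eqref{eq:system} from $x_0=x\in\XX$ with the controls of $h$, and
let $F_h(x)$ be the final state. We say that $x$ is \emph{compatible} with $h$ if
this run produces the observations of $h$, and we put
\[
A_h=\{x\in S\mid x\text{ is compatible with }h\}.
\]

\begin{lemma}
\label{lem:bayes}
If $A_h=\emptyset$, then $b_h=\delta_\partial$. Otherwise, $b_h$ is the image by
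$F_h$ of the conditional distribution $b_0(\cdot\mid A_h)$. In particular, $b_h$
is determined by $A_h$ and by the values of $F_h$ on $A_h$.
\end{lemma}

\begin{proof}
An element of $\BB$ is determined by its restriction to $\XX$ up to a positive
factor. It therefore suffices to find $c_h>0$ such that
\begin{equation}
\label{eq:bayes}
b_h(y)=c_h\sum_{x\in A_h:\ F_h(x)=y}b_0(x),\qquad\forall y\in\XX.
\end{equation}
For the empty history, $A_h=S$ and $F_h$ is the identity, so $c_h=1$ works.
Suppose that \eqref{eq:bayes} holds for $h$ of length $t<T$, and let
$h'=(h,u,o)$. By definition, $F_{h'}(x)=\varphi_t(F_h(x),u)$ and
$A_{h'}=\{x\in A_h\mid\beta_{t+1}(F_{h'}(x),u)=o\}$.
Substituting~\eqref{eq:bayes} into~\eqref{eq:update} gives
\[
b_{h'}(y)
=c\,c_h\,\ind_{\{\beta_{t+1}(y,u)=o\}}\sum_{x\in A_h:\ F_{h'}(x)=y}b_0(x)
=c\,c_h\sum_{x\in A_{h'}:\ F_{h'}(x)=y}b_0(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
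By Lemma~\ref{lem:bayes}, $b_h$ is known once we specify, for each $x\in S$,
either that $x\notin A_h$ or the value $F_h(x)\in\XX$. This leaves at most
$(1+n)^s$ possibilities.

If $b_h\ne\delta_\partial$, then some $x\in S$ is compatible with $h$, and the
whole history $h$ is recovered by running~\eqref{eq:system} from $x$ with the
controls of $h$. Hence at most $s|\UU|^t$ histories of length $t$ satisfy
$b_h\ne\delta_\partial$. As $|\UU|\ge2$, we get
$|\Reach|\le1+s\sum_{t=1}^T|\UU|^t\le1+s|\UU|^{T+1}$.
\end{proof}

\section{Separated \dpomdp s and their complexity}
\label{sect:separated}

We recall the subclass in \S\ref{subsect:def}, prove its bound in
\S\ref{subsect:bound}, and show in \S\ref{subsect:tight} that this bound cannot
be lowered for any value of $n$ and $s$.

\subsection{Definition of Separated \dpomdp s}
\label{subsect:def}

\begin{definition}
\label{def:separated}
A \dpomdp\ is \emph{Separated} if, for all nonempty histories $h$ and $h'$
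(possibly of different lengths), the mappings $F_h$ and $F_{h'}$ agree either
everywhere or nowhere on the set of states of $\XX$ compatible with both $h$ and
$h'$.
\end{definition}

This is the definition of \citet{vessaire}. They attach to each $(t,u,o)$ the
self-mapping of $\XX\cup\{\partial\}$ that sends $z$ to $\varphi_t(z,u)$ if
$z\in\XX$ and $\beta_{t+1}(\varphi_t(z,u),u)=o$, and to $\partial$ otherwise.
They require that any two compositions along nonempty histories agree everywhere
or nowhere on the set where neither takes the value $\partial$. Since the
composition along $h$ equals $F_h$ on the states compatible with $h$, and
$\partial$ elsewhere, the two conditions are the same.

\subsection{Bound for Separated \dpomdp s}
\label{subsect:bound}

The following is Theorem~13 of \citet{vessaire}.

\begin{theorem}
\label{th:separated}
For every Separated \dpomdp\ and every initial belief,
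\[
|\Reach|\le1+(2^s-s)\,n.
\]
\end{theorem}

\begin{proof}
We sort the nonempty histories $h$ according to the set $A_h\subset S$, and apply
Lemma~\ref{lem:bayes}. If $|A_h|\le1$, then $b_h$ is one of the $1+n$ Dirac
masses on $\XX\cup\{\partial\}$.

Let $A$ be one of the $2^s-s-1$ subsets of $S$ with at least two elements, and
fix $a\in A$. Among the histories with $A_h=A$, the value $F_h(a)\in\XX$
determines $F_h$ on $A$ by separation, and so it determines $b_h$. These
histories thus give at most $n$ beliefs. In total,
$|\Reach|\le1+n+(2^s-s-1)n=1+(2^s-s)n$.
\end{proof}

\begin{remark}
\label{rem:reduction}
The proof of \citet{vessaire} sorts by the set $C\subset\XX$ of \emph{all}
compatible states, and then keeps only the classes with $C\subset S$. Read
literally, this reduction loses beliefs: if $|\OO|=1$ and $S\ne\XX$, every
history has $C=\XX$, and none is kept. Sorting by $A_h=C\cap S$ makes the
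reduction unnecessary, and the statement of the theorem is unaffected.
\end{remark}

\subsection{Tightness for all sizes of the initial support}
\label{subsect:tight}

This subsection is a complement to the two theorems.
\citet[Proposition~16]{vessaire} obtain equality in Theorem~\ref{th:separated}
for $n=3$ and $s=2$ with a cyclic model, and remark that the model extends to all
$n\ge3$. We use their model, with an initial belief chosen to cover every $s$.

\begin{proposition}
\label{prop:tight}
For all $1\le s\le n$ and $T\ge3n$, there are a Separated \dpomdp\ with $n$
states, two controls and two observations, and an initial belief supported on $s$
states, such that $|\Reach|=1+(2^s-s)n$.
\end{proposition}

\begin{proof}
Take $\XX=\mathbb{Z}/n\mathbb{Z}$, $\OO=\{0,1\}$, $S=\{1,\dots,s\}$, and $b_0(i)$
proportional to $2^{2^i}$ for $i=1,\dots,s$. The control \emph{move} adds $1$ to
the state and yields the observation $0$. The control \emph{test} leaves the
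state unchanged, and yields the observation $1$ exactly when the state is $0$.
Every $F_h$ is a translation, so the model is Separated.

Fix $A\subset S$ and $0\le r<n$. Let $h$ consist of $n+r$ moves, with a test
inserted after the $k$-th move for each $k\in\{1,\dots,n\}$ such that
$-k\in S\setminus A$ modulo $n$, and with all observations equal to $0$. The test
after the $k$-th move excludes exactly the initial state $-k$. Hence $A_h=A$ and
$F_h(x)=x+r$, and the length of $h$ lies between $1$ and $3n$.

By Lemma~\ref{lem:bayes}, the couples $(A,r)$ with $|A|\le1$ give all $1+n$ Dirac
masses. If $|A|\ge2$, then $b_h$ is not a Dirac mass, and we claim that it
determines $(A,r)$. Let $j=\max A$. The ratios of the largest mass of $b_h$ to
its other positive masses have base-two logarithms
$2^j-2^i=2^i+\dots+2^{j-1}$, for $i\in A\setminus\{j\}$. By uniqueness of binary
expansions, these numbers determine $A$. The largest mass sits at $j+r$, which
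then determines $r$. We have found $1+n+(2^s-s-1)n$ distinct reachable beliefs,
and Theorem~\ref{th:separated} shows that there are no others.
\end{proof}

\section{Conclusion}
\label{sect:conclusion}

A reachable belief other than $\delta_\partial$ is the initial belief,
conditioned on a subset of its support and transported by the dynamics. Each
bound of \citet{vessaire} follows by naming data that determine such a belief and
counting these data, as summarized in Table~\ref{tab:summary}. Their estimates of
the cost of Dynamic Programming, which multiply $|\Reach|$ by
$(T+1)|\UU||\OO|$, are unchanged.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
Step & Earlier proof & Present proof\\
\hline\hline
Formula for beliefs & four lemmata on pushforwards & Lemma~\ref{lem:bayes}\\
 & and renormalization & \\
\hline
Bound $(1+n)^s$ & two counting lemmata & count the mappings $F_h|_{A_h}$\\
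\hline
Bound $1+s|\UU|^{T+1}$ & three lemmata on supports &
count initial states and controls\\
\hline
Bound $1+(2^s-s)n$ & two lemmata and a reduction &
count the couples $(A,F_h(a))$\\
(Separated case) & to subsets of $S$ & and the Dirac masses\\
\hline
\end{tabular}
\caption{The proof of \citet{vessaire} and the present one}
\label{tab:summary}
\end{table}

\end{document}
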